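# Distributed Big-Data Optimization with Arbitrary Nonconvex Regularizers and Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directed network of agents minimizes a sum of smooth costs plus a block-separable regularizer, and each agent may process and transmit only one block of variables per iteration. The known convergence theorem for this setting needs convex constraints and a regularizer that is convex up to a smooth term. We remove both requirements: the regularizer may be any lower semicontinuous function, and the constraints any closed sets. The method is Block-SONATA with normalized steps and a vanishing random perturbation of the tracked gradients. The agents reach consensus, and almost surely every limit point is a fixed point of the centralized proximal gradient map of the unperturbed problem. Feasible points that are $\varepsilon$-stationary and $\varepsilon$-consensual in expectation are found in $O(\varepsilon^{-2})$ iterations. An example shows that, without the perturbation, the agents can agree on a global maximizer or on an infeasible point.

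## I. Introduction

Let $N\ge2$ agents cooperate to solve

$$
\min_{x}\ U(x)\triangleq\sum_{i=1}^N f_i(x)+\sum_{\ell=1}^B r_\ell(x_\ell)\quad\text{subject to}\quad x_\ell\in\mathcal K_\ell,\ \ \ell=1,\dots,B. \tag{P}
$$

The vector $x$ consists of $B$ blocks $x_\ell\in\mathbb R^d$. The smooth cost $f_i$ is private to agent $i$, whereas $r_\ell$ and $\mathcal K_\ell$ are public.

For large instances of (P), Notarnicola, Sun, Scutari and Notarstefano [1] introduced Block-SONATA, in which an agent optimizes, differentiates and transmits one block at a time. They proved consensus and stationarity of limit points when $\mathcal K_\ell$ is convex and $r_\ell=r_\ell^+-r_\ell^-$ is a difference of convex (DC) functions with $r_\ell^-$ *smooth*. They also assumed bounded gradients and subgradients.

These assumptions exclude the capped-$\ell_1$, $\ell_1-\ell_2$, $\ell_0$ and unsmoothed $\ell_p$ ($p<1$) penalties. They also exclude cardinality, rank and integrality constraints. Such models raise two difficulties:

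1. Averaging the agents' variables can increase the regularizer or leave the feasible set.
2. The solution of a local subproblem is discontinuous in its data, so agents that almost agree can move in opposite directions.

The journal version [2] of [1] keeps the nonsmooth term convex. So do the full-vector results on complexity [3], asynchrony [4] and convergence under the Kurdyka–Łojasiewicz (KL) property [5]. Beyond convexity, distributed methods are available for weakly convex costs [6] and for smooth compact manifolds [7]. Distributed subgradient methods [8] handle locally Lipschitz costs under a Sard-type condition, but guarantee only Clarke-type stationarity, which the maximizer of $-|x|$ satisfies.

Two works are closer to ours. Zeng and Yin [9] allow nonconvex proximal terms, but in that case obtain stationarity for a penalized problem, without exact consensus. Patterson, Eldar and Keidar [10] obtain exact results for a cardinality constraint. They reproduce centralized hard thresholding through a distinguished agent, using a spanning tree or repeated consensus rounds at every step.

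In centralized optimization, the proximal gradient method handles arbitrary lower semicontinuous regularizers [11]. Its fixed points satisfy a strong optimality condition [12]. For DC problems this condition implies directional stationarity, a property that DC algorithms need additional mechanisms to reach [13], [14].

In this paper we obtain that centralized guarantee under the communication model of [1], together with an $O(\varepsilon^{-2})$ complexity bound. There is no coordinator and no inner loop, and we assume no bounded gradients, KL property or Sard condition. We know of no earlier result of this kind, even for $B=1$. The main idea is that the random perturbation lowers a merit function, in expectation, wherever the proximal map jumps. This decrease pays for the disagreement caused by the same jumps.

Several ingredients are borrowed. Block tracking is from [1], and the merit function is the forward–backward envelope [15]. Accumulating step-sizes over missed iterations follows an idea of [16]. The use of noise to leave unstable equilibria goes back at least to [17], and our Lemma A.1 is a discrete relative of the local-time term in Tanaka's formula.

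## II. Problem Setup

Write $F=\sum_i f_i$ and $\mathcal K=\prod_\ell\mathcal K_\ell$, and let $\mathcal C$ be the closed convex hull of $\mathcal K$. We set $U=+\infty$ outside $\mathcal K$.

**Assumption II.1 (On Problem (P)).**

1. Each $\mathcal K_\ell$ is nonempty and closed, and each $r_\ell:\mathcal K_\ell\to\mathbb R$ is lower semicontinuous.
2. Each $f_i$ is $C^1$ on an open set containing $\mathcal C$, and $\nabla f_i$ is $L_i$-Lipschitz on $\mathcal C$.
3. $U^\star\triangleq\inf U>-\infty$.

Every problem admitted in [1] satisfies this assumption. Let $L$ be a Lipschitz constant of $\nabla F$ on $\mathcal C$. Fix $\tau>L$ and define

$$
\mathcal P_\ell(w)=\operatorname*{argmin}_{z\in\mathcal K_\ell}\Big\{r_\ell(z)+\frac\tau2\|z-w\|^2\Big\},\qquad \mathcal P=\mathcal P_1\times\dots\times\mathcal P_B .
$$

These sets are nonempty and compact (see the Appendix). Whenever one element is needed, it is chosen by a fixed measurable rule.

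**Definition II.2.** A point $x^\star\in\mathcal K$ is *$\tau$-stationary* if $x^\star\in\mathcal P\big(x^\star-\nabla F(x^\star)/\tau\big)$.

By the descent lemma, every global minimizer is $\tau$-stationary, and every $\tau$-stationary point satisfies

$$
U(z)\ge U(x^\star)-\frac{\tau+L}{2}\|z-x^\star\|^2\qquad\text{for all }z\in\mathcal K. \tag{1}
$$

Hence $0\in\hat\partial U(x^\star)$, where $\hat\partial$ is the Fréchet subdifferential. For convex $\mathcal K$ and DC regularizers, (1) makes all feasible directional derivatives nonnegative. In particular, it implies stationarity in the sense of [1].

*On the communication network:* Agent $j$ can transmit to agent $i$ when $(j,i)$ is an edge of a fixed digraph $\mathcal G=(\{1,\dots,N\},\mathcal E)$.

**Assumption II.3 (Network connectivity).** Every agent can reach every other along a directed path of $\mathcal G$.

*Sparse regression:* Take $f_i(x)=\|b_i-D_ix\|^2$, a box $\mathcal K$, and a coordinate-wise penalty such as $\ell_0$ or capped-$\ell_1$. Evaluating $\mathcal P_\ell$ then amounts to $d$ scalar problems. For a cardinality constraint on a block it is a sorting operation, and for a rank constraint it is a truncated singular value decomposition.

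## III. Algorithmic Design

We first recall the block-wise tracking mechanism of [1] and then build the algorithm on it.

### A. Tracking averages with block messages

At iteration $t$, agent $i$ selects a block $\ell_i^t$ and transmits data for that block only. Block $\ell$ is mixed with a matrix $A_\ell^t=[a_{ij\ell}^t]$. The selections and weights are deterministic, and otherwise arbitrary subject to the conditions of [1].

**Assumption III.1 (Block-selection rule).** There is $T\ge1$ such that each agent selects each block at least once in any $T$ consecutive iterations.

**Assumption III.2 (On the weights).** Each $A_\ell^t$ is column stochastic. For some $\vartheta>0$, we have $a_{ij\ell}^t\ge\vartheta$ if $i=j$, or if $(j,i)\in\mathcal E$ and $\ell_j^t=\ell$. All other entries are zero.

Fix a block and omit its index. Given inputs $\epsilon_j^t$, the perturbed push-sum recursion starts from $\phi_i^0=1$ and reads

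$$
\phi_i^{t+1}=\sum_j a_{ij}^t\phi_j^t,\qquad \phi_i^{t+1}q_i^{t+1}=\sum_j a_{ij}^t\big(\phi_j^tq_j^t+\epsilon_j^t\big).
$$

The weighted average $\bar q^t=\frac1N\sum_i\phi_i^tq_i^t$ satisfies $\bar q^{t+1}=\bar q^t+\frac1N\sum_j\epsilon_j^t$. The following estimate is standard [2], [18].

**Lemma III.3.** There are $\phi_{\min}>0$, $\rho\in(0,1)$ and $C$, depending only on $N,T,\vartheta$, such that $\phi_i^t\ge\phi_{\min}$ and

$$
\|q_i^t-\bar q^t\|\le C\sum_j\Big(\rho^t\|q_j^0\|+\sum_{m<t}\rho^{t-m}\|\epsilon_j^m\|\Big).
$$

*Proof.* Every edge is used in any $T$ consecutive iterations, and the diagonals are positive. So any product of $NT$ consecutive matrices has all entries at least $p=\vartheta^{NT}$. Together with the diagonal bound for $t<NT$, this gives $\phi_i^t\ge p$.

Such a product also contracts the $\ell_1$ norm of zero-sum vectors by the factor $1-p$. Apply this to the $j$-th unit vector minus $\phi^m/N$ to get

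$$
\big|[A^{t-1}\cdots A^m]_{ij}/\phi_i^t-1/N\big|\le C\rho^{t-m}.
$$

Unrolling the recursion proves the claim. ∎

### B. Perturbed Block-SONATA: construction and convergence

As in [1], agent $i$ holds a local copy $x_i^t$, push-sum weights $\phi_{i,\ell}^t$, a tracker $y_i^t$, and its latest block gradients $\hat g_i^t$. It also stores its latest block solutions $\tilde x_i^t$, the corresponding directions $\Delta_i^t$, and a perturbation $\theta_i^t$.

The algorithm uses step lengths $\gamma^t$ and noise levels $\sigma^t$. Let $t'<t$ be the last iteration at which agent $i$ selected the block $\ell_i^t$, with $t'=-1$ if there is none. Define

$$
\lambda_i^t=\sum_{m=t'+1}^{t}\gamma^m,\qquad \beta=\frac{1-L/\tau}{4N\sqrt B},\qquad \mathcal S_a(\theta)=\Big(1-\frac a{\|\theta\|}\Big)_+\theta,
$$

with $\mathcal S_a(0)=0$. The vectors $\zeta_i^t\in\mathbb R^d$ are independent and follow the multivariate Student law with three degrees of freedom. This is the law of $g/\sqrt{\chi/3}$, where $g$ is standard Gaussian and $\chi$ is an independent $\chi^2_3$ variable. No shared randomness is needed.

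---

**Algorithm 1: Perturbed Block-SONATA (agent $i$)**

Choose $x_i^0\in\mathcal C$. Set $\phi_{i,\ell}^0=1$, $\ \theta_i^0=\Delta_i^{-1}=0$, $\ \tilde x_i^{-1}=x_i^0$, and $y_i^0=u_i^0=\hat g_i^0=\nabla f_i(x_i^0)$.

**Local optimization.** With $\ell=\ell_i^t$, compute

$$
\tilde x_{i,\ell}^t\in\mathcal P_\ell\big(x_{i,\ell}^t-Ny_{i,\ell}^t/\tau\big),\qquad \Delta_{i,\ell}^t=\tilde x_{i,\ell}^t-x_{i,\ell}^t, \tag{2}
$$

$$
v_{i,\ell}^t=x_{i,\ell}^t+\alpha_i^t\Delta_{i,\ell}^t,\qquad \alpha_i^t=\min\Big\{1,\ \frac{\lambda_i^t}{\phi_{i,\ell}^t(\|\Delta_i^t\|+\sigma^t)}\Big\}, \tag{3}
$$

$$
\theta_{i,\ell}^{t+1}=\mathcal S_{\beta\lambda_i^t}(\theta_{i,\ell}^t)+\sigma^t\zeta_i^t. \tag{4}
$$

The other blocks of $\tilde x_i,\Delta_i,\theta_i$ keep their values. The other blocks of $v_i^t$ equal those of $x_i^t$.

**Averaging and gradient tracking.** For each block $\ell$, set

$$
\phi_{i,\ell}^{t+1}=\sum_j a_{ij\ell}^t\phi_{j,\ell}^t,\qquad x_{i,\ell}^{t+1}=\frac1{\phi_{i,\ell}^{t+1}}\sum_j a_{ij\ell}^t\phi_{j,\ell}^tv_{j,\ell}^t. \tag{5}
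$$

Obtain $\hat g_i^{t+1}$ from $\hat g_i^t$ by replacing block $\ell_i^{t+1}$ with $\nabla_{\ell_i^{t+1}}f_i(x_i^{t+1})$. Put $u_i^{t+1}=\hat g_i^{t+1}+\tau\theta_i^{t+1}$ and

$$
y_{i,\ell}^{t+1}=\frac1{\phi_{i,\ell}^{t+1}}\sum_j a_{ij\ell}^t\big(\phi_{j,\ell}^ty_{j,\ell}^t+u_{j,\ell}^{t+1}-u_{j,\ell}^t\big). \tag{6}
$$

---

*Local optimization:* Step (2) is the subproblem of [1] with the linearized surrogate, except that $r_\ell$ is kept whole and the minimization is global. In (3), normalization keeps the displacement small even when $\tilde x_{i,\ell}^t$ jumps. The factor $\lambda_i^t/\phi_{i,\ell}^t$ makes all blocks advance at the same average rate.

*Blockwise consensus and tracking:* Steps (5) and (6) are those of [1], with $\tau\theta_i^t$ added to the tracked signal. The messages therefore have the same size as in [1], and each iteration uses one block gradient and one block subproblem. The iterates $x_i^t$ stay in $\mathcal C$, and $\tilde x_i^t\in\mathcal K$ for $t\ge T$.

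**Assumption III.4 (On the step-size and the noise level).** We have $0<\gamma^t\le\sigma^t\le1$. Both sequences are nonincreasing, while $(t+1)\gamma^t$ and $(t+1)\sigma^t$ are nondecreasing.

This implies $\sum_t\gamma^t=\infty$. Let $\bar x^t=\frac1N\sum_ix_i^t$. We measure stationarity and agreement at the feasible points $\tilde x_i^t$ by

$$
J^t=\max_i\Big\{\operatorname{dist}\big(0,\hat\partial U(\tilde x_i^t)\big)+\tau\|\tilde x_i^t-\bar x^t\|\Big\},\qquad t\ge T.
$$

The main result is proved in the Appendix.

**Theorem III.5.** Let Assumptions II.1, II.3, III.1, III.2 and III.4 hold, and let $\tau>L$. There is $\eta\in(0,1]$, depending only on $N,B,d,T,\vartheta,L/\tau$ and the ratios $L_i/\tau$, with the following property. If $\gamma^t\le\eta\sigma^t$ for all $t$ from some $t_*$ on, then Algorithm 1 satisfies:

(i) `consensus`: If $\gamma^t\to0$, then $\|x_i^t-\bar x^t\|\to0$ for every $i$.

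(ii) `convergence`: If $\sum_t(\sigma^t)^2<\infty$, then almost surely every limit point of $\{\bar x^t\}$ is a $\tau$-stationary solution of (P). If $U$ is also coercive, $\{\bar x^t\}$ is almost surely bounded.

(iii) `rate`: For every $\bar t\ge T$,

$$
\sum_{t=T}^{\bar t}\gamma^t\,\mathbb E J^t\le C'\Big(1+\sum_{t=0}^{\bar t}(\sigma^t)^2\Big).
$$

The constant $C'$ is independent of $\bar t$ and depends on the two sequences only through $t_*$.

Three tunings are worth recording.

- Take $\gamma^t=(t+1)^{-a}$ and $\sigma^t=(t+1)^{-b}$ with $\frac12<b<a\le1$. Then (i) and (ii) hold, and the agents need not know $\eta$.
- Take $\sigma^t\equiv\bar t^{-1/2}$ and $\gamma^t\equiv\eta\sigma^t$. The average of $\mathbb EJ^t$ over $T\le t\le\bar t$ is $O(\bar t^{-1/2})$, so accuracy $\varepsilon$ takes $O(\varepsilon^{-2})$ iterations. This is the order in $\varepsilon$ of the centralized proximal gradient method.
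- Take $\sigma^t=1/(\sqrt{t+8}\,\ln(t+8))$ and $\gamma^t=\eta\sigma^t$. Then (i) and (ii) hold, and $\min_{T\le t\le\bar t}\mathbb EJ^t=O(\ln\bar t/\sqrt{\bar t})$.

**Remark III.6.** The theorem concerns a modified algorithm with one specific surrogate, whereas [1] allows a family of surrogates. The constants $1/\eta$ and $C'$ depend on the dimension and on the push-sum bounds of Lemma III.3, and we have not optimized them. The parameter $\tau$, which determines the strength of the stationarity condition, does not depend on the network topology.

## IV. Examples

*The unperturbed method can fail.* Let $N=2$, $B=d=1$ and $\tau=1$. Take $f_1(x)=-x$, $f_2(x)=x$, $r(x)=-|x|$ and $\mathcal K=[-1,1]$. Use self-weights $3/4$ and cross-weights $1/4$, start from $x_1^0=x_2^0=0$, and set $\theta_i^t\equiv0$. The relaxation may be (3) or the rule $\alpha_i^t=\gamma^t$ of [1].

By induction, $y_1^t=-y_2^t=-2^{-t}$ and $x_1^t=-x_2^t\ge0$, and the subproblems have the unique solutions $\tilde x_1^t=1$ and $\tilde x_2^t=-1$. Thus $\bar x^t\equiv0$, the global *maximizer* of $U$ on $\mathcal K$. With $\mathcal K=\{-1,1\}$ and $r=0$ the iterates are the same, and the limit is infeasible. So the theorem of [1] does not extend to this problem class as it stands.

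*The threshold $L$ cannot be lowered.* Let $\mathcal K=\{-1,1\}$, $r=0$ and $F(x)=Lx^2/2$. If $\tau<L$, then $\mathcal P(x-F'(x)/\tau)=\{-x\}$ for both feasible $x$. No $\tau$-stationary point exists.

*Sparse regression.* Let $f_i(x)=\|b_i-D_ix\|^2$, let $\mathcal K$ be a compact box, and let the regularizer be $\mu\|x\|_0$ with $\mu>0$. By (1) and convexity of $F$, a $\tau$-stationary point $x^\star$ minimizes $F$ among feasible vectors that vanish outside its support. Every other feasible point near $x^\star$ pays an extra penalty of at least $\mu$. Under the conditions of (ii), all limit points are therefore almost surely local minimizers.

Suppose also that the stacked matrix of the $D_i$ has full column rank. Then each support carries at most one $\tau$-stationary point. The sequence $\{\bar x^t\}$ is bounded and its increments vanish, so its limit set is connected. It follows that all agents converge almost surely to one local minimizer.

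## V. Conclusion

Block-wise gradient tracking can solve (P) to stationarity without any convexity of the regularizer or the constraints. With normalized steps and a vanishing perturbation, it attains the stationarity guarantee and the $\varepsilon$-dependence of the centralized proximal gradient method, using the messages of Block-SONATA.

## Appendix: Proof of Theorem III.5

Dividing all $f_i$ and $r_\ell$ by $\tau$ leaves $x_i^t$, $\tilde x_i^t$ and $\theta_i^t$ unchanged. We therefore assume $\tau=1$ and $L<1$.

Positive constants $c,C$ depend only on the parameters listed for $\eta$. Constants $C'$ may also depend on the problem, the starting points and $t_*$. None depends on $\eta$, or otherwise on the sequences $\gamma^t,\sigma^t$.

### A. Preliminaries

*Growth of the proximal map.* On $\mathcal K$ we have $\sum_\ell r_\ell\ge U^\star-F$. Fixing all blocks but one and applying the descent lemma gives

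$$
r_\ell(z)+\tfrac12\|z\|^2\ge\tfrac{1-L}4\|z\|^2-C'.
$$

Hence $\mathcal P_\ell(w)$ is nonempty and compact. Comparing a minimizer with a fixed feasible point yields

$$
\|\xi\|\le C'(1+\|w\|)\qquad\text{for all }\xi\in\mathcal P_\ell(w). \tag{7}
$$

*The noise.* Each $\zeta=\zeta_i^t$ is centered, with $\mathbb E\|\zeta\|^2=3d$ and $\mathbb E\|\zeta\|^{5/2}<\infty$. For every unit vector $e$, the density of $\langle e,\zeta\rangle$ is proportional to $(1+a^2/3)^{-2}$. Consequently,

$$
\mathbb E\big(\langle e,\zeta\rangle-a\big)_+\ge\frac{c}{1+a^2}\qquad(a\ge0). \tag{8}
$$

*Averages.* Define

$$
s_\ell^t=\frac1N\sum_i\phi_{i,\ell}^tx_{i,\ell}^t,\qquad \theta^t=\sum_i\theta_i^t,\qquad w^t=s^t-\nabla F(s^t)-\theta^t,\qquad w_i^t=x_i^t-Ny_i^t.
$$

Then $s^t\in\mathcal C$. The $x$-recursion is a perturbed push-sum recursion with inputs $\phi_{i,\ell}^t(v_{i,\ell}^t-x_{i,\ell}^t)$. These vanish on unselected blocks and have norm at most $\lambda_i^t$ on the selected one. Assumption III.4 gives $\gamma^m\le\gamma^t(t+1)/(m+1)$ for $m\le t$, so

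$$
\lambda_i^t\le T^2\gamma^t,\qquad \|s^{t+1}-s^t\|\le T^2\gamma^t. \tag{9}
$$

*Windows.* Fix the smallest integer $n\ge32T/(1-L)$ with $\rho^n\le1/4$. Put

$$
t_k=kn,\qquad I_k=\{t_k,\dots,t_{k+1}-1\},\qquad S_k=\sum_{t\in I_k}\gamma^t.
$$

Write $s_k,w_k,\theta_k,\sigma_k$ for the values of $s^t,w^t,\theta^t,\sigma^t$ at $t=t_k$. Let $\mathbb E_k$ denote expectation conditional on the noise drawn before iteration $t_k$.

For $k\ge1$ and $t\in I_k$, Assumption III.4 gives $\sigma^t\ge\sigma_k/2$ and $\gamma^{t_k-T}\le4\gamma^t$. The sum of an agent's $\lambda_i^t$ over its selections of one block in $I_k$ is obtained from $S_k$ by adding at most $T$ terms and removing at most $T$ terms. Each such term is at most $\gamma^{t_k-T}\le4S_k/n$. Thus

$$
\Big|\sum_{t\in I_k:\,\ell_i^t=\ell}\lambda_i^t-S_k\Big|\le\frac{1-L}8S_k. \tag{10}
$$

Let $\nu_{k,\ell}$ be the sum of the vectors $\sigma^t\zeta_i^t$ over all $i$ and $t\in I_k$ with $\ell_i^t=\ell$. By (4), (10) and the choice of $\beta$,

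$$
\|\theta_{k+1}-\theta_k-\nu_k\|\le2N\sqrt B\,\beta S_k=\frac{1-L}2S_k. \tag{11}
$$

Let $k_0$ be the smallest $k\ge1$ with $t_k\ge t_*$. We require

$$
T^2\eta\le\phi_{\min},\qquad (2T^2+1)n\eta\le1,
$$

and impose one more bound on $\eta$ in part E. For $k\ge k_0$, we have $S_k\le n\eta\sigma_k$, and throughout $I_k$ the minimum in (3) equals its second argument. By (9) and (11),

$$
\|w_{k+1}-w_k+\nu_k\|\le(2T^2+1)S_k\le\sigma_k. \tag{12}
$$

*The merit function.* For $z\in\mathcal K$, let

$$
Q_k(z)=F(s_k)+\langle\nabla F(s_k)+\theta_k,z-s_k\rangle+\tfrac12\|z-s_k\|^2+\sum_\ell r_\ell(z_\ell).
$$

Its set of minimizers is $\mathcal P(w_k)$. Choose $z_k\in\mathcal P(w_k)$ and put

$$
\Psi_k=Q_k(z_k),\qquad p_k=z_k-s_k,\qquad G_k=Q_{k+1}(z_k)-\Psi_{k+1}\ge0.
$$

The variation of the proximal map near $w_k$ is measured by $\Omega_k=\sum_\ell\Omega_{k,\ell}$, where

$$
\Omega_{k,\ell}=\sup\Big\{\frac{\|\xi-z_{k,\ell}\|}{1+\|v\|^2/\sigma_k^2}:\ v\in\mathbb R^d,\ \xi\in\mathcal P_\ell(w_{k,\ell}+v)\Big\}.
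$$

This is a supremum, over the graph of $\mathcal P_\ell$, of continuous functions of $(w_k,z_k)$, so it is measurable. By (7), $\Omega_k\le C'(1+\|w_k\|)$, so it is integrable.

### B. The decrease produced by the noise

**Lemma A.1.** For $k\ge k_0$, we have $\mathbb E_kG_k\ge c\,\sigma_k\Omega_k$.

*Proof.* Up to a constant, $Q_{k+1}(z)$ equals $\sum_\ell\big[r_\ell(z_\ell)+\frac12\|z_\ell-w_{k+1,\ell}\|^2\big]$. So $G_k$ is a sum of nonnegative block terms $G_{k,\ell}$.

Freeze the past, fix a block, and omit its index on vectors. Take any $v$ and any $\xi\in\mathcal P_\ell(w_k+v)$ with $\xi\ne z_k$. Then

$$
\begin{aligned}
G_{k,\ell}&\ge r_\ell(z_k)+\tfrac12\|z_k-w_{k+1}\|^2-r_\ell(\xi)-\tfrac12\|\xi-w_{k+1}\|^2\\
&\ge\langle\xi-z_k,\ w_{k+1}-w_k-v\rangle,
\end{aligned}
$$

where the second inequality uses the optimality of $\xi$ at $w_k+v$. Put $e=(z_k-\xi)/\|z_k-\xi\|$. By (12) and $G_{k,\ell}\ge0$,

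$$
G_{k,\ell}\ge\|\xi-z_k\|\,\big(\langle e,\nu_k\rangle-\sigma_k-\|v\|\big)_+ .
$$

The vector $\nu_k$ is a nonempty sum of independent centered terms $\sigma^t\zeta_i^t$ with $\sigma^t\ge\sigma_k/2$. By Jensen's inequality, dropping all terms but one cannot increase the expectation of the right side. Now (8) gives

$$
\mathbb E_kG_{k,\ell}\ge\frac{c\,\sigma_k\|\xi-z_k\|}{1+\|v\|^2/\sigma_k^2}.
$$

Take the supremum over $(v,\xi)$ and sum over the blocks. ∎

### C. The disagreement among the agents

Let $M_k=1+\sum_{t\in I_k}\sum_i\|\zeta_i^t\|$. Define

$$
a_k=\sigma_kM_k\quad(k\ge1),\qquad a_0=\sigma_0M_0+\sum_i\big(\|x_i^0\|+\|y_i^0\|\big).
$$

A large noise sample affects several later windows, and it may be correlated with their values of $\Omega_k$. We therefore charge each window to the one whose noise dominates it. Let $j(k)$ be the largest maximizer of $2^{j/2}a_j$ over $0\le j\le k$. For $k\ge1$, put

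$$
e_k=a_{j(k)}+\max_{i,\ t\in I_k}\|\Delta_i^t-p_k\|.
$$

**Lemma A.2.**

(a) Let $k\ge1$ and $j=j(k)$. For all $i$ and $t_{k-1}\le t\le t_{k+1}$,

$$
\|s^t-s_j\|+\|x_i^t-s_j\|+\|w^t-w_j\|+\|w_i^t-w_j\|\le Ca_j .
$$

(b) For every $K\ge k_0$,

$$
\sum_{k=k_0}^K\sigma_k\,\mathbb Ee_k\le C\sum_{k=k_0}^K\big(\sigma_k\,\mathbb E\Omega_k+\sigma_k^2\big)+C'.
$$

*Proof.* (a) By (4), (9) and $\gamma^t\le\sigma^t$, the increments of $s^t$, $\theta_i^t$ and $w^t$ during $I_k$ have norm at most $Ca_k$. Put $\hat a_k=\sum_{h\le k}4^{h-k}a_h$. Lemma III.3 applied to $x$ gives

$$
\|x_i^t-s^t\|\le C\hat a_k\qquad(t_k\le t\le t_{k+1}).
$$

Hence the increments of $x_i^t$ during $I_k$ are at most $C\hat a_k$.

Every block of $\hat g_i^t$ was evaluated within the last $T$ iterations, and $\hat a_{k-1}\le4\hat a_k$. By Lipschitz continuity, the increments of $u_i^t$ during $I_k$ are at most $C\hat a_k$, and

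$$
\Big\|\sum_iu_i^t-\nabla F(s^t)-\theta^t\Big\|\le C\hat a_k\qquad(t_k\le t\le t_{k+1}).
$$

The weighted average of the trackers is $\frac1N\sum_iu_i^t$. Applying Lemma III.3 to $y$ therefore gives, for the same $t$,

$$
\|x_i^t-s^t\|+\|w_i^t-w^t\|\le C\sum_{h\le k}4^{h-k}\hat a_h\le C\sum_{h\le k}2^{h-k}a_h. \tag{13}
$$

By the definition of $j=j(k)$,

$$
a_h\le2^{(j-h)/2}a_j\qquad\text{for all }h\le k. \tag{14}
$$

So the bound (13), for both windows $k-1$ and $k$, is at most $Ca_j$. Also $\sum_{h=\max\{j-1,0\}}^ka_h\le Ca_j$, which bounds the total motion of $s^t$ and $w^t$ over these windows. This proves (a).

(b) Let $t\in I_k$ and $j=j(k)$. Each block of $\Delta_i^t$ was computed at a time in $[t_{k-1},t_{k+1}]$. By (a), both $\tilde x_{i,\ell}^t$ and $z_{k,\ell}$ belong to sets of the form $\mathcal P_\ell(w_{j,\ell}+v)$ with $\|v\|\le Ca_j$. Again by (a), the points subtracted from them to form $\Delta_{i,\ell}^t$ and $p_{k,\ell}$ differ by at most $Ca_j$. The definition of $\Omega_j$ and (7) give, respectively,

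$$
e_k\le C\big(\Omega_jM_j^2+a_j\big)\ \text{ if }j\ge k_0,\qquad e_k\le C'\big(1+\|w_j\|+a_j\big)\ \text{ if }j<k_0 .
$$

Next, (14) gives $\sigma_k\le a_k\le2^{(j-k)/2}a_j$. We also have $\sigma_k\le\sigma_j$. Summing the first bound, and then the geometric mean of the two bounds, we get

$$
\sum_{k:\,j(k)=j}\sigma_k\le4a_j,\qquad\sum_{k:\,j(k)=j}\sigma_k\le7\sigma_jM_j^{1/2}\quad(\text{the latter for }j\ge1).
$$

Consequently,

$$
\sum_{k=k_0}^K\sigma_ke_k\le C\sum_{j=k_0}^K\big(\sigma_j\Omega_jM_j^{5/2}+\sigma_j^2M_j^2\big)+C'\sum_{j<k_0}a_j\big(1+\|w_j\|+a_j\big).
$$

The variable $\Omega_j$ depends only on noise drawn before $t_j$, so it is independent of $M_j$. Moreover $\mathbb EM_j^{5/2}\le C$. The last sum has expectation at most $C'$, because the noise has finite variance. Taking expectations proves (b). ∎

### D. Descent

Let $\Theta_k=\sum_i\|\theta_i^{t_k}\|^2$, so that $\|\theta_k\|^2\le N\Theta_k$.

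**Lemma A.3.** For a sufficiently large constant $C_1$ of type $C$, the variable $V_k=\Psi_k-U^\star+C_1\Theta_k$ satisfies

$$
V_k\ge U(z_k)-U^\star+\tfrac{1-L}4\|p_k\|^2\ge0, \tag{15}
$$

and, for $k\ge k_0$,

$$
\mathbb E_kV_{k+1}\le V_k-cS_k\big(\|p_k\|+\sqrt{\Theta_k}\big)-c\,\sigma_k\Omega_k+C\eta\,\sigma_k\mathbb E_ke_k+C\sigma_k^2. \tag{16}
$$

*Proof.* The descent lemma gives $\Psi_k\ge U(z_k)+\frac{1-L}2\|p_k\|^2+\langle\theta_k,p_k\rangle$. Young's inequality then proves (15) whenever $C_1\ge N/(1-L)$.

Put $\delta=s_{k+1}-s_k$, so that $\|\delta\|\le T^2S_k$ by (9). Expanding the definition of $Q$,

$$
\begin{aligned}
Q_{k+1}(z_k)-\Psi_k={}&F(s_{k+1})-F(s_k)-\langle\nabla F(s_{k+1}),\delta\rangle+\tfrac12\|\delta\|^2-\langle\theta_{k+1},\delta\rangle\\
&+\big\langle p_k,\ -\delta+\nabla F(s_{k+1})-\nabla F(s_k)+\theta_{k+1}-\theta_k\big\rangle .
\end{aligned} \tag{17}
$$

The first line is at most $\|\delta\|^2+\|\theta_{k+1}\|\|\delta\|$. By (11), its conditional expectation is at most $CS_k\sqrt{\Theta_k}+C\sigma_k^2$.

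The second line vanishes if $p_k=0$, so suppose $p_k\ne0$. By (3),

$$
\delta_\ell=\frac1N\sum_i\ \sum_{t\in I_k:\,\ell_i^t=\ell}\lambda_i^t\,\frac{\Delta_{i,\ell}^t}{\|\Delta_i^t\|+\sigma^t}.
$$

For any vectors $\Delta,p$ and any $\sigma>0$, the triangle inequality gives

$$
\Big\|\frac{\|p\|\,\Delta}{\|\Delta\|+\sigma}-p\Big\|\le\big|\|p\|-\|\Delta\|-\sigma\big|+\|\Delta-p\|\le2\|\Delta-p\|+\sigma.
$$

Combining this with (10),

$$
\big\|\,\|p_k\|\,\delta-S_kp_k\big\|\le\frac{1-L}8S_k\|p_k\|+CS_k(e_k+\sigma_k).
$$

Since $1+L\le2$, it follows that

$$
-\langle p_k,\delta\rangle+L\|p_k\|\|\delta\|\le-\frac{3(1-L)}4S_k\|p_k\|+CS_k(e_k+\sigma_k).
$$

By (11), the second line of (17) is therefore at most

$$
-\frac{1-L}4S_k\|p_k\|+\langle p_k,\nu_k\rangle+CS_k(e_k+\sigma_k).
$$

We have $\mathbb E_k\nu_k=0$, $\ \Psi_{k+1}=Q_{k+1}(z_k)-G_k$ and $S_k\le n\eta\sigma_k$. Lemma A.1 thus gives

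$$
\mathbb E_k\Psi_{k+1}\le\Psi_k-cS_k\|p_k\|-c\,\sigma_k\Omega_k+C\eta\,\sigma_k\mathbb E_ke_k+CS_k\sqrt{\Theta_k}+C\sigma_k^2. \tag{18}
$$

It remains to control $\Theta_k$. Given the past, one update (4) changes $\|\theta_{i,\ell}^t\|^2$ in expectation by at most

$$
-2\beta\lambda_i^t\|\theta_{i,\ell}^t\|+(\beta\lambda_i^t)^2+3d(\sigma^t)^2.
$$

For $t\in I_k$ we also have $\mathbb E_k\|\theta_{i,\ell}^t\|\ge\|\theta_{i,\ell}^{t_k}\|-C\sigma_k$. Sum over the window, using (10) and $\sum_{i,\ell}\|\theta_{i,\ell}^{t_k}\|\ge\sqrt{\Theta_k}$, to obtain

$$
\mathbb E_k\Theta_{k+1}\le\Theta_k-\beta S_k\sqrt{\Theta_k}+C\sigma_k^2. \tag{19}
$$

Adding a large multiple $C_1$ of (19) to (18) proves (16). ∎

### E. Proof of the theorem

For any fixed $z\in\mathcal K$ we have $\Psi_k\le Q_k(z)$. So each $V_k$ is integrable, and $\mathbb EV_{k_0}\le C'$.

Take expectations in (16), sum from $k_0$ to $K$, and insert Lemma A.2(b). The total coefficient of $\sum_k\sigma_k\mathbb E\Omega_k$ is at most $-c+C\eta$. Choose $\eta$ so that this is at most $-c/2$. Using $V_{K+1}\ge0$, and then Lemma A.2(b) once more, we get

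$$
\sum_{k=k_0}^K\mathbb E\Big[S_k\big(\|p_k\|+\sqrt{\Theta_k}\big)+\sigma_ke_k\Big]\le C'\Big(1+\sum_{k\le K}\sigma_k^2\Big). \tag{20}
$$

*Consensus.* If $\gamma^t\to0$, Lemma III.3 and (9) give $x_i^t-s^t\to0$ for every $i$ and every realization of the noise. This proves (i). By (9), the sequences $\{\bar x^t\}$ and $\{s_k\}$ then have the same limit points, and one is bounded exactly when the other is.

*Convergence.* Suppose $\sum_t(\sigma^t)^2<\infty$, so that $\gamma^t\to0$. By (20), almost surely

$$
\sum_kS_k\big(\|p_k\|+\sqrt{\Theta_k}\big)<\infty,\qquad\sum_k\sigma_k\mathbb E_ke_k<\infty. \tag{21}
$$

We use the Robbins–Siegmund theorem [19]: if $X_k,b_k\ge0$ are adapted, $\mathbb E_kX_{k+1}\le X_k+b_k$, and $\sum_kb_k<\infty$ almost surely, then $X_k$ converges almost surely to a finite limit. By (16) and (19), it applies to $V_k$ and $\Theta_k$. Fix a realization on which both converge and (21) holds.

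Since $\sum_kS_k=\infty$, (21) forces $\Theta_k\to0$. By (15), $U(z_k)$ and $p_k$ are bounded. If $U$ is coercive, then $z_k$ is bounded, and so is $s_k=z_k-p_k$.

Let $x^\star$ be a limit point of $\{s_k\}$. We claim that $s_k\to x^\star$ and $p_k\to0$ along a common subsequence. Otherwise there is $\varepsilon>0$ such that, for all large $k$,

$$
\|s_k-x^\star\|\le2\varepsilon\quad\Longrightarrow\quad\|p_k\|\ge\varepsilon .
$$

Take an arbitrarily large $k$ with $\|s_k-x^\star\|\le\varepsilon$. We have $\|s_{h+1}-s_h\|\le T^2S_h$ and $\sum_hS_h=\infty$. Hence the windows $h\ge k$ that precede the first exit from the $2\varepsilon$-ball (all of them, if there is no exit) have total $S_h$ at least $\varepsilon/T^2$. This gives $\sum_{h\ge k}S_h\|p_h\|\ge\varepsilon^2/T^2$, contradicting (21).

Along the subsequence, $z_k\to x^\star$ and $w_k\to w^\star=x^\star-\nabla F(x^\star)$. Since $\mathcal K$ is closed, $x^\star\in\mathcal K$. For any $z\in\mathcal K_\ell$, lower semicontinuity and the optimality of $z_k$ give

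$$
r_\ell(x_\ell^\star)+\tfrac12\|x_\ell^\star-w_\ell^\star\|^2\le\liminf\Big[r_\ell(z_{k,\ell})+\tfrac12\|z_{k,\ell}-w_{k,\ell}\|^2\Big]\le r_\ell(z)+\tfrac12\|z-w_\ell^\star\|^2.
$$

Thus $x^\star\in\mathcal P(w^\star)$, which proves (ii).

*Rate.* Let $t\ge T$, and let $m_\ell\le t$ be the last iteration at which agent $i$ selected block $\ell$. Let $\tilde w$ have blocks $w_{i,\ell}^{m_\ell}$. Then $\tilde x_i^t\in\mathcal P(\tilde w)$, and Fermat's rule gives

$$
\nabla F(\tilde x_i^t)+\tilde w-\tilde x_i^t\in\hat\partial U(\tilde x_i^t). \tag{22}
$$

For $t<t_{k_0}$, (7) and (22) give $\mathbb EJ^t\le C'$. For $t\in I_k$ with $k\ge k_0$, Lemma A.2(a) and the definition of $e_k$ give

$$
\|\tilde w-w_k\|+\|\bar x^t-s_k\|\le Ce_k,\qquad\|\tilde x_i^t-s_k\|\le\|p_k\|+Ce_k.
$$

Substituting $w_k=s_k-\nabla F(s_k)-\theta_k$ and using (22), we obtain

$$
J^t\le C\big(\|p_k\|+\sqrt{\Theta_k}+e_k\big).
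$$

Multiply by $\gamma^t$ and sum over $t\le\bar t$. Since $S_k\le n\sigma_k$, inequality (20) with $K=\lfloor\bar t/n\rfloor$ proves (iii). ∎
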